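# Single-Server Private Polynomial Computation: A Structure Theorem for Joint Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server stores $K$ messages, and a user wants to apply a polynomial map, symbol by symbol, to $D$ of them without revealing which $D$. The map is drawn from a known prior and need not be hidden. Heidarzadeh, Esmati, and Sprintson solved this problem for random linear maps and asked about non-linear ones. We treat arbitrary priors on maps of bounded degree that depend on all $D$ arguments, in the limit of large fields whose characteristic exceeds the degree. The *width* of a map is the least number of linear combinations of univariate features, one feature per argument, through which it factors. We prove that demands of width at least $m$ require a download of at least $\min\{K-D+m,\ 2(K-D)+1\}$ messages, and that no better bound in terms of $K,D,m$ is possible. Hence, for $K\ge 2D-1$, demands of full width require the entire dataset, and this threshold is sharp. For any polynomial map with $m$ essential inputs and $L$ algebraically independent outputs, applied after a uniformly random linear transformation, the capacity is $L/(K-D+m)$ whenever $K\ge D+m-1$. For every prior in our model, protocols that are linear in univariate features are optimal up to an additive term that vanishes as $K\to\infty$. For non-degenerate maps of vector-valued symbols and large $K$, we bound the savings by the dimension of a symmetry group.

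**Index Terms.** Private computation, joint privacy, single server, polynomial evaluation, algebraic independence.

## I. Introduction

We study *Jointly Private Polynomial Computation (JPPC)*. A single server holds $K$ messages, and a user needs the value of a polynomial map on a $D$-subset of them. The server must learn nothing about the subset, and the user wants to download as little as possible.

Heidarzadeh, Esmati, and Sprintson [1] introduced the linear case under the name Private Linear Transformation (PLT), building on [2]. They showed that $L$ random linear combinations cost exactly $K-D+L$ messages. In contrast, private retrieval from one server costs all $K$ [3]. They listed non-linear computation as an open problem. The question matters for the applications that motivate PLT: a model evaluated on a hidden set of attributes is rarely a linear function of them.

One baseline is immediate. Suppose that the desired map is a function of $m$ random linear combinations, possibly taken after a separate transformation of each message. The user can obtain these combinations by PLT, at cost $K-D+m$, and finish the computation locally. This looks wasteful when the map has far fewer than $m$ outputs, and it saves nothing for a map without such a representation. It is therefore natural to ask whether a server that performs non-linear operations can do better.

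Non-linear private computation has been studied with several non-colluding servers, from which the function itself is hidden [4]–[7]. The multi-server extension of PLT in [8] concerns linear demands. We are not aware of an earlier result that identifies the structure a polynomial must have if a single server is to evaluate it cheaply on a hidden subset.

### A. Main Contributions

We consider maps of bounded degree that depend on all their arguments, over large fields of characteristic greater than the degree. The answers of the server may be arbitrary functions of the data.

Our main result, Theorem 1, says that a cost below $2(K-D)+1$ forces the demand, with non-vanishing probability, to have the representation used by the baseline. Every cost below $K$ is in this range once $K\ge 2D-1$. Theorem 2 deduces the exact capacity for any polynomial post-processing of $m$ uniformly random linear combinations, provided that all $m$ are needed and $K\ge D+m-1$. Theorem 3 shows that for any prior, protocols that are linear in univariate features attain the optimal savings as $K\to\infty$. Theorem 4 gives a symmetry bound for non-degenerate maps of vector-valued symbols when $K$ is large.

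The conclusion of Theorem 1 resembles the Elekes–Rónyai theorem [9] and its extensions [10], [11], which derive additive or multiplicative forms from counting hypotheses on grids. Our hypothesis is different, and we do not use those results. We do borrow several ideas. We take a second copy of the data with the same answer, as in the copy argument of Zhang and Yeung [12]. We compare fields of definition of curves, as is customary in the model-theoretic methods behind [11]. Our treatment of multiplicative structure is modeled on neighborly polytopes [13]. The protocol in Section VI-B is that of [1].

### B. Notation

Bold symbols denote random variables, and $H(\cdot)$ denotes entropy. We write $[K]=\{1,\dots,K\}$ and $e=K-D$. For a tuple $x$ and an index set $S$, $x_S$ is the corresponding subtuple. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. The entrywise product is $a\star b$, and $\operatorname{trdeg}$ denotes transcendence degree. Identities between polynomials are formal identities.

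## II. Problem Setup

### A. Models and Assumptions

Fix integers $K>D\ge2$ and $L,d\ge1$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\mathbb F_q^N$, and they form the rows of a matrix $\mathbf X$. Let $B=N\log_2q$.

A demand consists of a $D$-subset $W\subset[K]$ and a map $F$ whose $L$ components are polynomials over $\mathbb F_q$, in $D$ variables, of total degree at most $d$. The user wants $Z=F(X_W)$. Here the rows are taken in increasing order and $F$ is applied to each of the $N$ columns. We assume the following.

1. $\mathbf W$, $\mathbf F$, and $\mathbf X$ are independent, and $\mathbf W$ is uniform.
2. $\mathbf F$ has an arbitrary distribution $\mu$, the *prior*, which the server knows.
3. We consider a sequence of priors with $q\to\infty$ through fields of characteristic greater than $d$. The length $N$ is arbitrary. The symbol $o(1)$ refers to this limit, and *typically* means with probability $1-o(1)$.
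4. Typically, $\mathbf F$ has *full support*: each of the $D$ variables occurs in some component.

The *width* of $F$ is the least $m$ for which
$$F(x)=f\big(V\varphi(x)\big),\qquad \varphi(x)=\big(\varphi_1(x_1),\dots,\varphi_D(x_D)\big)^{\mathsf T},\tag{1}$$
where $V\in\mathbb F_q^{m\times D}$, the *features* $\varphi_i$ are univariate polynomials over $\mathbb F_q$, and $f$ is a polynomial map over $\mathbb F_q$. The width is never more than $D$.

### B. Privacy and Recoverability Conditions

The user forms a discrete query $\mathbf Q$ from $\mathbf W$, $\mathbf F$, and private randomness, independently of $\mathbf X$. The answer $\mathbf A$ is a function of $\mathbf Q$ and $\mathbf X$. As in [1], *joint privacy* requires that $\mathbf Q$ be independent of $\mathbf W$. *Recoverability* requires that $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf F)=0$.

### C. Problem Statement

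The *cost* of a protocol is $H(\mathbf A)/B$, and $\Delta_K$ is the infimum of the cost over all protocols that meet both conditions. A protocol is *feature-linear* if its answer is $G\varphi(X)$, where the matrix $G$ and the univariate polynomials $\varphi_1,\dots,\varphi_K$ are specified by the query. The infimum over such protocols is $\Delta_K^{\rm lin}$.

The *rate* is $H(\mathbf Z\mid\mathbf W,\mathbf F)/H(\mathbf A)$, and the *capacity* is the limit of the supremum of rates. If the components of $\mathbf F$ are typically algebraically independent, the numerator is $(L+o(1))B$ by Lemma 1 below. The capacity is then $L/\lim\Delta_K$ whenever that limit exists.

## III. Main Results

The assumptions of Section II apply throughout. Theorems 1–4 are proved in Sections V–VIII, respectively.

**Theorem 1.** *Let $1\le m\le D$. If $\mathbf F$ typically has width at least $m$, then*
$$\Delta_K\ \ge\ \min\{K-D+m,\ 2(K-D)+1\}-o(1).$$
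*For every $K,D,m$, equality holds for some such sequence of priors, with $L=1$ and a suitable $d$.*

The proof shows that a short answer forces the candidate demands to have a large symmetry group, acting by affine maps on univariate features. A counting argument then shows that translations account for the whole dimension of this group.

Call a polynomial map $f$ in $m$ variables *essential* if no nonzero $h\in\mathbb F_q^m$ satisfies $f(y+h)=f(y)$.

**Theorem 2.** *Let $1\le m\le D$ and $\mathbf F(x)=\mathbf f(\mathbf Vx)$. Here $\mathbf V$ is uniform over the $m\times D$ matrices of rank $m$, and $\mathbf f$ is independent of $\mathbf V$ and typically essential. If $K\ge D+m-1$, then*
$$\Delta_K=K-D+m+o(1).$$
*If the $L$ components of $\mathbf f$ are also typically algebraically independent, the capacity is $L/(K-D+m)$.*

The next result needs no assumption on the form of the prior.

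**Theorem 3.** *For a given sequence of priors, define the savings $s_K=\limsup_q(K-\Delta_K)$ and $s_K^{\rm lin}=\limsup_q(K-\Delta_K^{\rm lin})$. Then $s_K$ and $s_K^{\rm lin}$ converge to the same finite limit as $K\to\infty$.*

For the last result, let each of the $N$ symbols of a message be a uniform vector in $\mathbb F_q^n$, with $n$ fixed. Then $F$ is a polynomial map in $D$ blocks of $n$ variables. We keep $B=N\log_2q$, so the whole dataset costs $nK$.

Expand the components of $F$ in monomials in the variables outside block $j$. The coefficients are polynomials in block $j$, and their span $\mathcal P_j$ is the *coefficient space* of that block. Every component of $F$ lies in $\bigotimes_j\mathcal P_j$. Call $F$ *non-degenerate* if each $\mathcal P_j$ contains $n$ algebraically independent polynomials.

Let $k$ be the algebraic closure of $\mathbb F_q$, and take the spaces $\mathcal P_j$ over $k$. The *symmetry group* of $F$ consists of the tuples $(g_j)\in\prod_j\mathrm{GL}(\mathcal P_j)$ such that each $g_j$ extends to an automorphism of the algebra $k[\mathcal P_j]$, and $\bigotimes_jg_j$ fixes every component of $F$. It is an algebraic group.

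**Theorem 4.** *Suppose that $\mathbf F$ is typically non-degenerate, with a symmetry group of dimension at most $\sigma$. If $K\ge n(n+2)D$, then*
$$\Delta_K\ge nK-\sigma-o(1).$$
*The bound is attained for $\mathbf F=\|\sum_j\mathbf v_jx_j\|^2$, where $\mathbf v$ is a uniform nonzero vector and $\|y\|^2=\sum_ay_a^2$. In that case $\Delta_K=n(K-D+1)-\binom n2+o(1)$.*

**Remark 1.** Take $m=D$ in Theorem 1. If $K\ge2D-1$, every prior on maps of width $D$ requires the whole dataset. If $D<K\le2D-2$, some such prior costs only $2(K-D)+1<K$.

**Remark 2.** When $\mathbf f$ is the identity, Theorem 2 gives the capacity $L/(K-D+L)$ of [1]. In general, the cost is set by the number of linear combinations and not by the number of outputs. Consider a network with polynomial activations, a uniformly random first layer of $m$ units, and one output that is an essential function of these units. For $K\ge D+m-1$, that single output is as expensive as the whole first layer.

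**Remark 3.** Small changes to a model can matter. Let $v_1,\dots,v_D$ be the columns of $\mathbf V$, let $K\ge2D-1$, and let the characteristic exceed $D$. By Theorem 2, the quadratic $\sum_{i,j}\langle v_i,v_j\rangle x_ix_j$ costs $K-D+m$. Deleting its diagonal gives the interaction term of a factorization machine [14], which costs $K$.

Indeed, the new polynomial is multilinear, so the features in (1) must be affine. Its width is therefore the rank of its matrix. The determinant of this matrix is $\pm(D-1)$ when all $v_i$ equal one standard basis vector. By the Schwartz–Zippel lemma it is typically nonzero, so the width is $D$.

## IV. JPPC Protocols and Algebraic Dependence

This section applies to both scalar and vector symbols. A *family* assigns a polynomial map $F_W(x_W)$ to every $D$-subset $W\subset[K]$. Its *rank* $t$ is the transcendence degree of the field generated by all components of all its members.

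**Lemma 1.** *Let $P$ be a collection of polynomials over $\mathbb F_q$, in $M$ variables and of degree at most $d$, with transcendence degree $t$. If $\mathbf x$ is uniform over $\mathbb F_q^M$, then $H(P(\mathbf x))\ge t\log_2q-c$, where $c$ depends only on $M$ and $d$.*

*Proof:* Choose $t$ algebraically independent members of $P$. Add $M-t$ coordinates to obtain a transcendence basis $g=(g_1,\dots,g_M)$.

Fix $\delta$ with $\binom{\delta+M+1}{M+1}>\binom{d\delta+M}{M}$. By counting dimensions, for each $j$ there is a nonzero polynomial $R_j$ of degree at most $\delta$ with $R_j(x_j,g(x))=0$. Since $g$ is algebraically independent, $R_j$ involves its first variable. For the same reason, its leading coefficient in that variable becomes a nonzero polynomial in $x$, of degree at most $d\delta$.

By the Schwartz–Zippel lemma, all these leading coefficients are nonzero at $\mathbf x$ with probability at least $1-Md\delta/q$. This event is determined by $g(\mathbf x)$, and on it at most $\delta^M$ values of $\mathbf x$ remain possible. Hence $H(\mathbf x\mid g(\mathbf x))\le c$. Discarding the $M-t$ added coordinates loses at most $(M-t)\log_2q$ bits. ∎

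**Lemma 2.**

*(i) For every protocol there is a random family, each of whose members has distribution $\mu$, such that the cost is at least $\mathbb E[\mathbf t]-o(1)$.*

*(ii) Suppose that a query $\mathbf Q$ is jointly distributed with a random family, each of whose members has distribution $\mu$. Suppose also that the answer to $\mathbf Q$ always determines the values of all members. Then a valid protocol is obtained as follows: on demand $(W,F)$, draw $\mathbf Q$ from its distribution given $\mathbf F_W=F$.*

*Proof:* (i) Draw $\mathbf Q$. For each $W$, draw $\mathbf F_W$ from the distribution of $\mathbf F$ given this query and $\mathbf W=W$. Privacy makes this conditional distribution well defined, and
$$\Pr(\mathbf F_W=F)=\sum_Q\Pr(Q\mid W)\Pr(F\mid Q,W)=\mu(F).$$
By recoverability, the answer to the query determines every $F_W(X_W)$. Applying Lemma 1 to each of the $N$ independent columns gives
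$$H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge\mathbb E[\mathbf t]B-cN.$$

(ii) Averaging over $F\sim\mu$ returns the unconditional distribution of $\mathbf Q$, whatever $W$ is. Recoverability holds by assumption. ∎

There are only $\binom KD$ members. Thus a property that is typical under $\mu$ typically holds for all members at once.

Now fix a family of rank $t$, and regard $x=(x_1,\dots,x_K)$ as indeterminates over $k$. Let $\Omega$ be an algebraically closed field of infinite transcendence degree over $k(x)$. Let $\mathcal K\subset k(x)$ be the field generated over $k$ by the family.

Choose a $\mathcal K$-embedding $k(x)\to\Omega$ that sends a transcendence basis over $\mathcal K$ to elements algebraically independent over $k(x)$. Let $x'$ be the image of $x$, and put $z_i=(x_i,x_i')$. Then $x'$ is algebraically independent over $k$, and
$$F_W(x'_W)=F_W(x_W)\ \text{ for all }W,\qquad \operatorname{trdeg}_{k(x)}k(x,x')=nK-t.\tag{2}$$
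For scalar symbols, $n=1$.

Coefficient spaces of a collection of maps are defined in the same way as for one map.

**Lemma 3.** *Let $k\subset E\subset\Omega$ with $E$ algebraically closed, let $S\subset[K]$, and let $j\notin S$. Suppose that the fields $E(z_j)$ and $E(z_S)$ are algebraically independent over $E$. Suppose also that each of the tuples $x_S$ and $x_S'$ is algebraically independent over $E$. Let $\mathcal P_j$ be the coefficient space of any collection of members $F_W$ with $W\subset S+j$. Then $\mathcal P_j(x_j)$ and $\mathcal P_j(x_j')$ have the same $E$-span.*

*Proof:* Fields that are algebraically independent over an algebraically closed field are linearly disjoint over it [15, Ch. VIII]. Thus $E(z_j)\otimes_EE(z_S)$ embeds in $\Omega$. By (2), each component in the collection gives an identity
$$\sum_\nu p_\nu(x_j)\,x_S^\nu=\sum_\nu p_\nu(x_j')\,(x_S')^\nu .$$
The monomials $x_S^\nu$ are linearly independent over $E$. Choose an $E$-linear functional on $E(z_S)$ that equals $1$ on one of them and $0$ on the others, and apply it to the second tensor factor. This expresses the corresponding $p_\nu(x_j)$ as an $E$-linear combination of elements of $\mathcal P_j(x_j')$. The reverse inclusion follows by symmetry. ∎

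## V. Proof of Theorem 1

### A. Converse Proof

The converse rests on the following statement about scalar families.

**Proposition 1 (Structure of Low-Rank Families).** *Let the characteristic exceed $d$. Suppose that a family has rank $t\le2e$, and that all its members have full support and degree at most $d$. Then there exist a set $I\subset[K]$ of size $K-u\ge D+1$, nonconstant univariate polynomials $\varphi_i$ over $\mathbb F_q$ for $i\in I$, and a linear code $C\subset\mathbb F_q^I$ with the following properties.*

1. *$C$ has dimension at least $K-t+u$ and minimum distance at least $|I|-D+2$.*
2. *For each $W\subset I$, we have $F_W=\tilde F_W(\varphi(x_W))$ for a polynomial map $\tilde F_W$ that is invariant under translation by the $k$-span of $C$.*

*In particular, $F_W$ has width at most $t-e-u$ for every $W\subset I$.*

*Proof:* For $S\subset[K]$, let $r(S)=\operatorname{trdeg}_kk(z_S)$. By (2), $r([K])=2K-t\ge2D$.

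Let $j\in W$. Some component of $F_W$ involves the $j$th variable. Its leading coefficient in that variable is nonzero at both $x_{W-j}$ and $x'_{W-j}$. Hence (2) gives
$$x_j'\ \text{is algebraic over }k(x_j,z_{W-j}),\qquad x_j\ \text{is algebraic over }k(x_j',z_{W-j}).\tag{3}$$
In particular, $r(W)\le2D-1$.

*Part 1: Separating the coordinates.* Start from $I=[K]$. As long as $|I|>D$ and some $j\in I$ satisfies $r(I-j)=r(I)$, delete that $j$. Throughout, $r(I)=2K-t\ge2D$, so the process never reaches a set of size $D$. It therefore ends with $|I|=K-u\ge D+1$, and with $r(I-j)<r(I)$ for all $j\in I$.

For distinct $i,j\in I$, let $E_j$ and $E_{ij}$ be the algebraic closures in $\Omega$ of $k(z_{I-j})$ and $k(z_{I-i-j})$, respectively. The point $z_j$ has transcendence degree at least one over $E_j$. It has transcendence degree at most one over $E_{ij}$, by (3) and $|I-i-j|\ge D-1$. Since $E_{ij}\subset E_j$, both degrees equal one.

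The polynomials over $E_j$ that vanish at $z_j$ are therefore the multiples of one irreducible bivariate polynomial $c_j$. Normalize $c_j$ to have leading coefficient $1$ in a fixed monomial order. The analogous polynomial over $E_{ij}$ stays irreducible over $E_j$, because $E_{ij}$ is algebraically closed. Hence it equals $c_j$.

Thus the coefficients of $c_j$ lie in $E_{ij}\subset E_i\cap E_j$ for every $i\ne j$. They consequently lie in the algebraically closed field
$$E=\bigcap_{i\in I}E_i .$$
So $z_j$ has transcendence degree one both over $E$ and over $E_j\supset E(z_{I-j})$. It follows that $E(z_j)$ and $E(z_{I-j})$ are algebraically independent over $E$.

By (3), both $x_j$ and $x_j'$ are transcendental over $E_j$. As this holds for every $j$, each of $x_I$ and $x_I'$ is algebraically independent over $E$.

*Part 2: Affine symmetries.* Let $\mathcal P_j$ be the coefficient space over $\mathbb F_q$ of the collection $(F_W)_{W\subset I}$. It contains a nonconstant polynomial.

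We use the polynomial form of Lüroth's theorem [16, Sec. 1.2]: a field between $\mathbb F_q$ and $\mathbb F_q(X)$ that contains a nonconstant polynomial is generated by a polynomial. Write $\mathbb F_q(\mathcal P_j)=\mathbb F_q(\varphi_j)$ accordingly. Every polynomial in $X$ is integral over the integrally closed ring $\mathbb F_q[\varphi_j]$. Therefore $\mathcal P_j\subset\mathbb F_q[\varphi_j]$.

The components of $F_W$ lie in $\bigotimes_j\mathcal P_j$, so $F_W=\tilde F_W(\varphi(x_W))$ for all $W\subset I$. Each $\tilde F_W$ has degree at most $d$ and involves exactly the variables indexed by $W$.

Put $y_j=\varphi_j(x_j)$ and $y_j'=\varphi_j(x_j')$. By Part 1 and Lemma 3, the rings $E[\mathcal P_j(x_j)]$ and $E[\mathcal P_j(x_j')]$ coincide. The first ring has fraction field $E(y_j)$, lies in $E[y_j]$, and contains a nonconstant polynomial in $y_j$. Its integral closure is therefore $E[y_j]$. Likewise, the integral closure of the second ring is $E[y_j']$. Hence $E[y_j]=E[y_j']$, which forces
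$$y_j'=a_jy_j+b_j,\qquad a_j\in E^\times,\ b_j\in E.\tag{4}$$

Let $\Gamma$ be the algebraic group over $k$ of all invertible substitutions $Y\mapsto a\star Y+b$ that fix every $\tilde F_W$ with $W\subset I$. The tuple $y_I$ is algebraically independent over $E$. So, by (2), the pair $(a,b)$ in (4) satisfies the equations that define $\Gamma$. Its transcendence degree over $k$ is then at most $\dim\Gamma$. Since $z_I$ is algebraic over $k(y_I,a,b)$, we get $r(I)\le|I|+\dim\Gamma$, that is,
$$\dim\Gamma\ge K-t+u.\tag{5}$$
With $e'=|I|-D=e-u$, this can be written as
$$|I|-\dim\Gamma\le t-2u\le2e'.\tag{6}$$

*Part 3: The translations form a code.* Let $\bar C\subset k^I$ be the group of translations in $\Gamma$. For $h\in\bar C$, the polynomial $\tilde F_W(Y+sh)-\tilde F_W(Y)$ has degree at most $d$ in $s$ and vanishes at $s=0,1,\dots,d$. These points are distinct, so it vanishes identically. Thus $\bar C$ is a $k$-linear subspace. It is stable under the $q$th power map, and is therefore spanned by $C=\bar C\cap\mathbb F_q^I$.

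Suppose that a nonzero $h\in\bar C$ had at least $D-1$ zero entries. Then some $W\subset I$ would meet its support in exactly one index. Invariance under all multiples of $h$ would make $\tilde F_W$ independent of that variable, a contradiction. Hence $\bar C$ has minimum distance at least $e'+2$.

*Part 4: Scalings contribute no dimension.* Let $T\subset(k^\times)^I$ be the identity component of the image of $\Gamma$ under $(a,b)\mapsto a$. It is a torus of dimension $\tau=\dim\Gamma-\dim\bar C$. Suppose that $\tau\ge1$.

Let $\chi_i$ be the character of $T$ given by the $i$th coordinate. These characters generate a lattice of rank $\tau$. Partition $I$ into classes $\kappa$ on which $\chi_i$ is constant. Conjugation in $\Gamma$ shows that $a\star\bar C=\bar C$ for all $a\in T$. Thus $\bar C=\bigoplus_\kappa\bar C_\kappa$, where $\bar C_\kappa$ is supported on $\kappa$.

Put $w_\kappa=|\kappa|-\dim\bar C_\kappa$. If $\bar C_\kappa=0$, then $w_\kappa=|\kappa|$. Otherwise $w_\kappa\ge e'+1$, by the Singleton bound. Consequently, every union $P$ of classes satisfies
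$$\sum_{\kappa\subset P}w_\kappa\ge\min\{|P|,\,e'+1\}.\tag{7}$$

Choose $\tau-1$ classes with linearly independent characters. Choose a nonzero homomorphism $\lambda$ from the character lattice to $\mathbb Z$ that vanishes on them. Let $P_+$ and $P_-$ be the sets of indices $i$ with $\lambda(\chi_i)>0$ and $\lambda(\chi_i)<0$, respectively. At least one of these sets is nonempty.

Let $Y^\nu$ be a monomial that is maximal under divisibility among the monomials of a component of $\tilde F_W$. The substitution $Y\mapsto a\star Y+b$ multiplies its coefficient by $a^\nu$. So $a^\nu=1$ on $T$, and hence $\sum_i\nu_i\lambda(\chi_i)=0$. Every variable indexed by $W$ occurs in such a monomial. It follows that a $D$-subset of $I$ meets $P_+$ if and only if it meets $P_-$.

If $P_+$ were nonempty and $|P_-|\le e'$, some $D$-subset of $I\setminus P_-$ would meet $P_+$. The same holds with the signs exchanged. Therefore both sets have at least $e'+1$ elements. Applying (7) to $P_+$, to $P_-$, and to each of the $\tau-1$ chosen classes gives
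$$|I|-\dim\bar C=\sum_\kappa w_\kappa\ge2(e'+1)+\tau-1.$$
This says that $|I|-\dim\Gamma\ge2e'+1$, which contradicts (6).

Hence $\tau=0$, and (5) gives $\dim C\ge K-t+u$. By the distance bound, $C$ projects injectively onto the coordinates of each $W\subset I$. Let $V$ be a full-rank matrix whose kernel is this projection. Then $\tilde F_W(Y)$ is a polynomial in $VY$, and $V$ has at most $D-(K-t+u)=t-e-u$ rows. ∎

**Lemma 4.** *If $\mathbf F$ typically has width at least $m$, every protocol costs at least $\min\{e+m,\,2e+1\}-o(1)$.*

*Proof:* Take the random family of Lemma 2(i). Typically, all its members have full support and width at least $m$. Then either $t\ge2e+1$, or Proposition 1 gives $m\le t-e$. Take expectations. ∎

### B. Achievability Scheme

For $m\le e+1$, the bound is attained by Theorem 2 with $f(y)=\sum_ay_a^2$. For $m>e+1$, it suffices to exhibit a prior of width $D$ with cost $2e+1$.

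For a permutation $\pi$ of $[K]$, define the integer polynomial $p_W$ and the monomial $F_W$ by
$$p_W(s)=\prod_{j\notin W}\big(s-\pi(j)\big)^2=\sum_{l=0}^{2e}c_{W,l}\,s^l,\qquad F_W=\prod_{i\in W}x_i^{\,p_W(\pi(i))}.$$
All exponents in $F_W$ are positive, and its degree is at most $d=DK^{2e}$. When $\pi$ is uniform, the distribution of $F_W$, as a map in $D$ ordered variables, does not depend on $W$. Take this distribution as the prior. The *Squared Exponent protocol* is as follows.

**Step 1:** Given $(W,F)$, the user sends a permutation $\pi$ drawn uniformly subject to $F_W=F$.

**Step 2:** For each column $x$ of $X$ with no zero entry, the server returns $y_l=\prod_{i=1}^Kx_i^{\pi(i)^l}$ for $l=0,\dots,2e$. It returns every other column in full, with a flag.

**Step 3:** The user computes $\prod_ly_l^{c_{W,l}}$ for columns of the first kind, and evaluates $F$ directly on the others.

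**Lemma 5.** *The Squared Exponent protocol is valid and costs at most $2e+1+o(1)$. Every map in its prior has width $D$.*

*Proof:* In Step 3, the exponent of $x_i$ is $p_W(\pi(i))$, which vanishes for $i\notin W$. This gives recoverability, and Lemma 2(ii) gives privacy. A column has a zero entry with probability at most $K/q$. The entropy per column is therefore at most $1+(2e+1+K^2/q)\log_2q$.

Suppose that $\prod_ix_i^{\nu_i}=f(V\varphi(x))$, with all $\nu_i>0$. Setting the other variables to $1$ shows that $x_i^{\nu_i}=\psi_i(\varphi_i(x_i))$ for some nonconstant polynomial $\psi_i$. Hence $f(VY)=\prod_i\psi_i(Y_i)$. For any $h\ne0$, the product $\prod_i\psi_i(Y_i+sh_i)$ has positive degree in $s$. So $\ker V=0$, and $V$ has at least $D$ rows. ∎

## VI. Proof of Theorem 2

### A. Converse Proof

The hypothesis $K\ge D+m-1$ means that $e+m\le2e+1$. By Lemma 4, it suffices to prove the following.

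**Lemma 6.** *Typically, $\mathbf f(\mathbf Vx)$ has full support and width $m$.*

*Proof:* Fix an essential $f$. Choose a component of degree $d_0\ge1$, and let $f^*$ be its homogeneous part of degree $d_0$. Since the characteristic exceeds $d_0$, Euler's identity shows that $\nabla f^*\ne0$.

A uniform $m\times D$ matrix typically has full rank. So, by the Schwartz–Zippel lemma, the columns of $\mathbf V$ typically satisfy
$$f^*(v_i)\ne0\quad\text{and}\quad\langle\nabla f^*(v_i),v_j\rangle\ne0\qquad\text{for all }i\ne j.$$

Assume this. Expand the chosen component of $F=f(Vx)$ in the variables other than $x_i$. The constant term has degree exactly $d_0$ in $x_i$, which gives full support. The coefficient of the monomial $x_j$ has degree exactly $d_0-1$ in $x_i$.

In any representation (1), both of these coefficients are polynomials in $\varphi_i$. Thus $\deg\varphi_i$ divides $d_0$ and $d_0-1$, and $\varphi_i$ is an invertible affine map. A representation with $m'$ rows therefore makes $F$ invariant under a space of translations of dimension at least $D-m'$.

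On the other hand, $F(x+h)=F(x)$ implies $f(y+Vh)=f(y)$, because $V$ is onto. Since $f$ is essential, $Vh=0$. Hence $m'\ge m$. ∎

### B. Achievability Scheme

We use the Specialized Augmented Code protocol of [1], followed by local evaluation. Let $q\ge K$, and fix a $[K,e]$ MDS code $\mathcal M$.

**Step 1:** The user regards the row space of $V$ as a subspace of $\mathbb F_q^K$ supported on $W$. The query is a canonical generator matrix $G$ of the sum of this subspace and $\mathcal M$.

**Step 2:** The server returns $GX$.

**Step 3:** The user extracts $VX_W$ and applies $f$.

**Lemma 7.** *This protocol is valid and costs $K-D+m$.*

*Proof:* The code $\mathcal M$ has minimum distance $D+1$, so $\mathbb F_q^K=\mathbb F_q^W\oplus\mathcal M$. Step 1 is therefore a bijection from the $m$-dimensional subspaces of $\mathbb F_q^W$ to the $(e+m)$-dimensional spaces containing $\mathcal M$. For every $W$, the query is uniform over the latter. The answer has $e+m$ independent rows and determines $VX_W$. ∎

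The capacity statement follows from Section II-C.

## VII. Proof of Theorem 3

We convert an arbitrary protocol for a large dataset into a feature-linear protocol for a smaller one.

**Lemma 8.** *If $K'\ge\max\{K,2D-1\}$, then $s_{K'}\le D-1$ and $s_K^{\rm lin}\ge s_{K'}-KD^2/K'$.*

*Proof:* Take a protocol for $K'$ messages and its random family from Lemma 2(i). Put $\mathbf s=K'-\mathbf t$. The protocol saves at most $\mathbb E[\mathbf s]+o(1)$.

Suppose that all members have full support and $s>0$. Then $t\le K'-1\le2(K'-D)$, so Proposition 1 applies. By the Singleton bound, $s+u\le\dim C\le D-1$. This proves the first claim.

Independently of the family, draw a uniform $K$-subset $J\subset[K']$. Restrict the family to $J$, and relabel $J$ as $[K]$ in increasing order. Each member of the restricted family still has distribution $\mu$.

In the situation above, $J\subset I$ with probability at least $1-KD/K'$. When this happens, take the features of Proposition 1, and let $G$ be a full-rank matrix whose kernel is the projection of $C$ onto $J$. This projection is injective, so $G$ has at most $K-s$ rows. Moreover, $G\varphi(x)$ determines the values of all members of the restricted family. In all other cases, let $G$ and $\varphi$ be identities.

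By Lemma 2(ii), the query $(G,\varphi)$ defines a feature-linear protocol. Its expected number of rows is at most $K-\mathbb E[\mathbf s]+KD^2/K'+o(1)$. Describing the number of rows adds at most $\log_2(K+1)=o(B)$ bits to $H(\mathbf A)$. ∎

Let $s=\limsup_{K'\to\infty}s_{K'}$, which is finite. Lemma 8 gives $s\le s_K^{\rm lin}\le s_K$ for every $K>D$. Hence both sequences converge to $s$.

## VIII. Proof of Theorem 4

### A. Converse Proof

By Lemma 2(i), it suffices to prove the following.

**Lemma 9.** *Let $K\ge n(n+2)D$. If all members of a family are non-degenerate and have symmetry groups of dimension at most $\sigma$, then $t\ge nK-\sigma$.*

*Proof:* We use the pair $(x,x')$ from (2).

*Part 1: A few blocks link $x_i$ to $x_i'$.* We claim that if $|R|=n(D-1)$ and $i\notin R$, then
$$x_i'\ \text{is algebraic over }k(x_i,z_R),\qquad x_i\ \text{is algebraic over }k(x_i',z_R).\tag{8}$$
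Split $R$ into sets $S_1,\dots,S_n$ of size $D-1$. We choose, in turn, a component $f_a$ of each $F_{S_a+i}$ so that $f_1,\dots,f_n$ are algebraically independent over $k(x_R)$.

Suppose that the choice fails at step $a$. Put $M=k(x_{R\setminus S_a},f_1,\dots,f_{a-1})$. Then every component $\sum_\nu p_\nu(x_i)x_{S_a}^\nu$ of $F_{S_a+i}$ satisfies a nonzero polynomial equation over $M[x_{S_a}]$.

The tuple $x_{S_a}$ is algebraically independent over $M(x_i)$. We may therefore substitute for it any point $\xi$ over $k$ at which the equation stays nonzero. For every such $\xi$, the element $\sum_\nu p_\nu(x_i)\xi^\nu$ is algebraic over $M$. These points are Zariski dense, so every $p_\nu(x_i)$ is algebraic over $M$. Since $a-1<n$, this contradicts non-degeneracy.

Thus $x_i$ is algebraic over $k(x_R,f_1,\dots,f_n)$. The same statement holds for $x'$, and (2) gives (8).

*Part 2: Producing a symmetry.* Fix one such $R$, and let $E$ be the algebraic closure of $k(z_R)$ in $\Omega$. The blocks of $x$ outside $R$ have transcendence degree at least $n(K-|R|)-n|R|$ over $E$.

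Scan these blocks in order. Discard a block if it is not algebraically independent over the field generated by $E$ and the earlier blocks. At most $n|R|$ blocks are discarded. The remaining set $J$ has size at least $K-(n+1)n(D-1)\ge nD$, and $x_J$ is algebraically independent over $E$. By (8), so is $x_J'$, and the fields $E(z_i)$ for $i\in J$ are algebraically independent over $E$.

Choose a $D$-subset $W\subset J$, and let $\mathcal P_j$ be the coefficient spaces of $F_W$. By Lemma 3, the rule $p(x_j')=(g_jp)(x_j)$ defines an invertible $E$-linear map $g_j$ on the $E$-span of $\mathcal P_j$. Both $x_j$ and $x_j'$ are algebraically independent over $E$, so $g_j$ extends to an automorphism of $E[\mathcal P_j]$. By (2), $\bigotimes_jg_j$ fixes $F_W$.

Hence $g=(g_j)$ is an $E$-point of the symmetry group of $F_W$. Let $E_0\subset E$ be the algebraic closure of $k(g)$. Then $\operatorname{trdeg}_kE_0\le\sigma$.

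*Part 3: The symmetry determines $x'$ up to finitely many choices.* For $j\in W$, we have $\mathcal P_j(x_j')\subset E_0[x_j]$. By non-degeneracy, $x_j'$ is algebraic over $E_0(x_j)$.

Now let $i\in J\setminus W$, and let $S\subset W$ have size $D-1$. The tuple $z_S$ has transcendence degree $n(D-1)$ both over $E_0$ and over $E(z_i)$. So $E_0(z_i)$ and $E_0(z_S)$ are algebraically independent over $E_0$. Apply Lemma 3 to $F_{S+i}$ over $E_0$. Together with non-degeneracy, it shows that $x_i'$ is algebraic over $E_0(x_i)$.

Thus $x_J'$ is algebraic over $E_0(x)$. Applying (8) with a set $R\subset J$ shows that all of $x'$ is algebraic over $E_0(x)$. By (2), $nK-t\le\sigma$. ∎

### B. Achievability Scheme

**Lemma 10.** *For $\mathbf F=\|\sum_j\mathbf v_jx_j\|^2$ and $K\ge n(n+2)D$, we have $\Delta_K=n(e+1)-\binom n2+o(1)$.*

*Proof:* Use the query of Section VI-B with $m=1$. For each column, the server forms the $e+1$ resulting vectors in $\mathbb F_q^n$ and returns only their Gram matrix. The vector $\sum_jv_jx_j$ is a known linear combination of them, so the Gram matrix determines $F$.

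This matrix is symmetric and has rank at most $n$. It is specified by an $n$-dimensional subspace of $\mathbb F_q^{e+1}$ and a symmetric $n\times n$ matrix. Hence it takes $O\big(q^{n(e+1)-\binom n2}\big)$ values, which proves the upper bound.

For the lower bound, note that the characteristic is odd and that typically all $v_j$ are nonzero. Then $\mathcal P_j$ is spanned by $1$, the coordinates of $x_j$, and $\|x_j\|^2$. So $F$ is non-degenerate.

A symmetry acts on block $j$ by $x\mapsto\alpha_j\|x\|^2+M_jx+b_j$. The matrix $M_j$ is the Jacobian of an automorphism at the origin, so it is invertible. The squared norm of the image must have degree at most two. Its cubic part is $2\|x\|^2\alpha_j^{\mathsf T}M_jx$, and hence $\alpha_j=0$.

Invariance of $F$ now gives $M_i^{\mathsf T}M_j=I_n$ for all $i,j$, and $\sum_jv_jb_j=0$. So all $M_j$ equal one orthogonal matrix. The symmetry group has dimension $\binom n2+n(D-1)$, and Lemma 9 gives the matching bound. ∎

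## IX. Conclusion and Future Work

Over large fields of characteristic greater than the degree, a jointly private evaluation of a full-support polynomial map of scalar symbols can cost less than $2(K-D)+1$ only if, with non-vanishing probability, the map factors through correspondingly few linear combinations of univariate features. For $K\ge2D-1$, this covers every protocol that saves a non-vanishing amount. The following questions are not settled here.

1. Theorem 2 does not give the capacity when $K<D+m-1$. In that range we only show that the limiting cost lies between $2(K-D)+1$ and $K-D+m$.
2. Theorem 3 reduces the limiting savings of an arbitrary prior to a question about feature-linear protocols. It does not evaluate them in closed form.
3. For vector symbols, it remains to decide for which priors the symmetry bound is attained, and to treat degenerate maps.
4. Our converse uses bounded degree and large fields. We do not know a counterpart of Theorem 1 for arbitrary functions over a fixed alphabet.

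## Appendix: An Example of the Squared Exponent Protocol

Let $K=4$ and $D=3$, and suppose that $\pi$ is the identity. For a column with no zero entry, the server returns
$$y_0=x_1x_2x_3x_4,\qquad y_1=x_1x_2^2x_3^3x_4^4,\qquad y_2=x_1x_2^4x_3^9x_4^{16}.$$
The candidate demand that omits message $j$ is $y_0^{j^2}y_1^{-2j}y_2$. For $j=1,2,3,4$, these candidates are
$$x_2x_3^4x_4^9,\qquad x_1x_3x_4^4,\qquad x_1^4x_2x_4,\qquad x_1^9x_2^4x_3 .$$
Given the query, they are equally likely. Each has width $3$, and the cost tends to $3$ rather than $4$. If the same prior is used with $K=5=2D-1$ messages, Theorem 1 shows that the optimal cost tends to $5$.

## References

[1] A. Heidarzadeh, N. Esmati, and A. Sprintson, "Single-server private linear transformation: The joint privacy case," arXiv:2106.05220, 2021.

[2] A. Heidarzadeh and A. Sprintson, "Private computation with individual and joint privacy," in *Proc. IEEE ISIT*, 2020.

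[3] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[4] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[5] N. Raviv and D. A. Karpuk, "Private polynomial computation from Lagrange encoding," arXiv:1812.04142.

[6] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "On the capacity of private nonlinear computation for replicated databases," arXiv:2307.01772.

[7] Y. Yakimenka, H.-Y. Lin, and E. Rosnes, "On the capacity of private monomial computation," in *Proc. Int. Zurich Seminar on Information and Communication*, 2020.

[8] F. Kazemi and A. Sprintson, "Multi-server private linear transformation with joint privacy," arXiv:2108.09843.

[9] G. Elekes and L. Rónyai, "A combinatorial problem on polynomials and rational functions," *J. Combin. Theory Ser. A*, vol. 89, 2000.

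[10] O. E. Raz and Z. Shem Tov, "Expanding polynomials: A generalization of the Elekes–Rónyai theorem to $d$ variables," arXiv:1807.02238.

[11] M. Bays and E. Breuillard, "Projective geometries arising from Elekes–Szabó problems," arXiv:1806.03422.

[12] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[13] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, 1963.

[14] S. Rendle, "Factorization machines," in *Proc. IEEE ICDM*, 2010.

[15] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.

[16] A. Schinzel, *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
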